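# A short proof of the Besov characterization for nondegenerate wave packet systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Psi$ be a finite set of finite linear combinations of the shifts of a compactly supported refinable function in $W^s(L_\infty(\mathbb R^d))$. We give a short proof of the theorem of Borup and Nielsen that, for $1<p<\infty$ and orders below $s/d$, the classes of best $m$-term approximation in $L_p$ from a sufficiently oversampled system generated by $\Psi$ are interpolation spaces between $L_p$ and Besov spaces. We need no linear independence of the shifts. We do assume that the Fourier transforms of the generators do not all vanish identically on a line through the origin. This is automatic for nonzero generators when $d=1$, and for tight framelets. It is missing from the 2004 statement of the theorem, and we show that the conclusion is false without it.

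## 1. Introduction

Wavelets and framelets are usually obtained by filtering a refinable function. Throughout, $s>0$ and $\phi\in W^s(L_\infty(\mathbb R^d))$ is compactly supported and refinable with a finite mask. Thus the spaces of finite linear combinations
$$V_j:=\operatorname{span}\{\phi(2^j\cdot-k):k\in\mathbb Z^d\},\qquad j\in\mathbb Z,$$
satisfy $V_j\subset V_{j+1}$. We fix a finite set $\Psi\subset V_0$ of *wave packets*. For integers $K\ge0$ they generate the increasing family of dictionaries
$$X_K=X_K(\Psi):=\{\psi(2^j\cdot-k/2^K):\psi\in\Psi,\ j\in\mathbb Z,\ k\in\mathbb Z^d\}.$$

Let $\Sigma_m(X_K)$ be the set of linear combinations of at most $m$ elements of $X_K$, and put
$$\sigma_m(f,X_K)_p:=\inf_{S\in\Sigma_m(X_K)}\|f-S\|_p .$$
For $0<q\le\infty$, the class $\mathcal A_q^{\alpha/d}(L_p,X_K)$ is defined by the finiteness of
$$\|f\|_p+\Big(\sum_{m\ge1}\big(m^{\alpha/d}\sigma_m(f,X_K)_p\big)^q\frac1m\Big)^{1/q},$$
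with a supremum when $q=\infty$. The problem is to decide when
$$\mathcal A_q^{\alpha/d}(L_p,X_K)=\big(L_p,B^\gamma_\tau(L_\tau)\big)_{\alpha/\gamma,q},\qquad \frac1\tau=\frac\gamma d+\frac1p. \tag{1.1}$$
Here $B^\gamma_\tau(L_\tau)$ consists of the functions in $L_p$ with finite homogeneous Besov seminorm.

Characterizations of this kind go back to DeVore, Jawerth and Popov [4]. Gribonval and Nielsen [7] obtained one for twice oversampled univariate spline framelets. Borup and Nielsen [1, Theorem 3.2] state (1.1) for a single wave packet, all large $K$, $1<p<\infty$ and $0<\alpha<\gamma<s$, assuming for $d>1$ that the shifts of $\phi$ are locally linearly independent. Related results are in [2]. The Jackson inequality in [1] rests on a decomposition theorem of Frazier and Jawerth [6], the theory of almost diagonal matrices, and a Jackson inequality of Kyriazis [12]. The Bernstein inequality is deduced from two theorems of Jia [10, 11].

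We prove both inequalities directly, without these results. Call $\Psi$ *nondegenerate* if
$$\text{for every }\xi\ne0,\text{ some }\hat\psi,\ \psi\in\Psi,\text{ does not vanish identically on the line }\mathbb R\xi. \tag{1.2}$$
Theorem 3.3 shows that (1.1) holds for all large $K$, throughout the range above, **if and only if** $\Psi$ is nondegenerate. Linear independence plays no role.

For $d=1$, condition (1.2) only excludes the zero wave packet. For $d>1$ it does not follow from the hypotheses of [1], and the theorem as printed there is false (Remark 3.4). So we prove that theorem for exactly those wave packets for which it is true. These comments, and all numbered references to [1], concern the 2004 report. We have not compared it with the journal version, whose hypotheses may differ.

Section 2 contains the Jackson inequality. Hilbert's basis theorem shows that oversampling beyond some level $K_0$ produces nothing new, so all dyadic rational translations are available. We then use them to perturb a wavelet basis. Section 3 contains the Bernstein inequality, which follows from one pointwise estimate and Hölder's inequality, and then the main theorem. The external results used for that theorem are Hilbert's basis theorem, the Hardy–Littlewood maximal theorem, the standard bound for wavelet coefficients of Besov functions, and, as in [1], the DeVore–Popov interpolation theorem.

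Several of the ideas have precedents.

- The perturbation of a wavelet basis is the method of Petrushev [16] and of Kyriazis and Petrushev [13]. Thresholding of coefficients is used as in [4].
- Lemma 2.2 is a multivariate relative of Sun's theorem [18] that finite combinations of shifts of a univariate refinable function are poly-scale refinable.
- Lemma 2.3 uses Hedberg's splitting [9], and Lemma 2.4 uses the division argument familiar from Wiener's Tauberian theorem.
- Pointwise bounds for differences by maximal functions are familiar from work such as [8].

Jia's Bernstein inequality [10] also covers $p\le1$ and $p=\infty$, which we do not treat. For the failure of such inequalities for Gaussian and rational generators when $d\ge2$, see Nielsen [15].

## 2. A Jackson inequality for nondegenerate wave packets

We begin with notation. Fix an integer $r>s$, and let $\Delta_h^r$ be the $r$-th difference with step $h$. The smoothness of $\phi$ is used only through its continuity and the bound
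$$\|\Delta_h^r\phi\|_\infty\le C|h|^s,\qquad h\in\mathbb R^d. \tag{2.1}$$
Each dilate of a wave packet inherits these properties.

Let $1<p<\infty$, $0<\gamma<s$, $1/\tau=\gamma/d+1/p$ and $t:=\min(1,\tau)$. Then $\|\cdot\|_\tau^t$ is subadditive, both for functions and for sequences. We write $B=B^\gamma_\tau(L_\tau)$ for the space of $f\in L_p$ such that
$$|f|_B^\tau:=\sum_{n\in\mathbb Z}2^{n\gamma\tau}\omega_r(f,2^{-n})_\tau^\tau<\infty,\qquad \omega_r(f,2^{-n})_\tau:=\sup_{|h|\le2^{-n}}\|\Delta_h^rf\|_\tau .$$
Constants $C$ may depend on $\phi$, $\Psi$, $K$ and the fixed parameters, but never on $m$.

Let $\eta^e$, $1\le e<2^d$, be the orthonormal Meyer wavelets, so that $\hat\eta^e\in C_c^\infty(\mathbb R^d\setminus\{0\})$. We recall part of the wavelet characterization of $L_p$ and of Besov spaces; see [14, Chapter 6], [3, Section 7] and [19, Section 5.2.3].

**Theorem 2.1.** *The map*
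$$Uf:=\big(2^{jd(1-1/p)}\langle f,\eta^e(2^j\cdot-k)\rangle\big)_{e,j,k}$$
*is injective on $L_p$, and $\|Uf\|_\tau\le C|f|_B$ for $f\in B$.*

The first lemma determines the amount of oversampling.

**Lemma 2.2.** *There is an integer $K_0\ge0$, depending only on $\Psi$, such that for each $K$ we have $X_K\subset\Sigma_L(X_{K_0})$ for some $L=L(K)$.*

*Proof.* The ring $R=\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]$ acts on $V_0$ by $z^kv=v(\cdot-k)$. By Hilbert's basis theorem, $V_0=R\phi$ is a Noetherian module. The functions $\psi(2^{-l}\cdot)$, with $\psi\in\Psi$ and $l\ge0$, belong to $V_0$. The submodule they generate is therefore generated by those with $l\le K_0$, for some $K_0$.

Given $K$, each $\psi(2^{-K}x)$ is thus a combination of at most $L$ functions $\psi'(2^{-l}(x-k'))$ with $\psi'\in\Psi$, $0\le l\le K_0$ and $k'\in\mathbb Z^d$. Replace $x$ by $2^{j+K}x-k$. This writes $\psi(2^jx-k/2^K)$ as a combination of the functions $\psi'\big(2^{j+K-l}x-(k+k')/2^l\big)$, which belong to $X_{K_0}$. $\square$

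Next we need a norm in which to perturb the wavelets. Fix $\lambda\in(\gamma,s)$ and $N>d/t$. Let $Y$ be the Banach space of continuous functions with finite norm
$$\|g\|_Y:=[g]+\sup_{0<|h|\le1}|h|^{-\lambda}[\Delta_h^rg],\qquad\text{where }[g]:=\sup_x(1+|x|)^N|g(x)|.$$
It contains the Schwartz functions and every $X_K$. For $g\in Y$ and $c=(c_{j,k})_{j\in\mathbb Z,k\in\mathbb Z^d}$, put
$$T_gc:=\sum_{j,k}c_{j,k}2^{jd/p}g(2^j\cdot-k).$$

**Lemma 2.3.** *For $c\in\ell_\tau$, this series converges absolutely a.e. and converges in $L_p$. Moreover,*
$$\|T_gc\|_p\le C\|g\|_Y\|c\|_\infty^{1-\tau/p}\|c\|_\tau^{\tau/p}, \tag{2.2}$$
$$|T_gc|_B\le C\|g\|_Y\|c\|_\tau. \tag{2.3}$$

*Proof.* Any function $v$ satisfies $|v|\le C[v]\sum_{n\in\mathbb Z^d}(1+|n|)^{-N}\chi_{n+[0,1)^d}$. Since $Nt>d$, it follows that
$$\Big\|\sum_k|a_kv(\cdot-k)|\Big\|_\rho\le C[v]\,\|a\|_\rho,\qquad\rho\in\{\tau,\infty\}. \tag{2.4}$$

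Assume $\|g\|_Y=1$ and write $c_j=(c_{j,k})_k$. Let $f_j$ be the sum of the terms of level $j$ in $T_gc$, and let $G_j$ be the sum of their absolute values. By (2.4) and scaling,
$$G_j\le C2^{jd/p}\|c\|_\infty,\qquad\|G_j\|_\tau\le C2^{-j\gamma}\|c_j\|_\tau .$$
Hence $G:=\sup_j2^{j\gamma}G_j$ satisfies $\|G\|_\tau\le C\|c\|_\tau$. Splitting the next sum where its two bounds cross, we get
$$\sum_jG_j\le C\sum_j\min\big(2^{jd/p}\|c\|_\infty,\,2^{-j\gamma}G\big)\le C\|c\|_\infty^{1-\tau/p}G^{\tau/p}.$$
This gives (2.2) and, by dominated convergence, the assertions about convergence.

Apply (2.4) to $v=\Delta^r_{2^jh}g$ if $2^j|h|\le1$, and use $|f_j|\le G_j$ otherwise. This yields
$$\|\Delta_h^rf_j\|_\tau\le C\min(1,2^j|h|)^\lambda\,2^{-j\gamma}\|c_j\|_\tau .$$
Consequently, with $\kappa_l:=\min(2^{l\gamma},2^{-l(\lambda-\gamma)})$,
$$\big(2^{n\gamma}\omega_r(T_gc,2^{-n})_\tau\big)^t\le C\sum_j\kappa_{n-j}^t\|c_j\|_\tau^t .$$
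Since $\sum_l\kappa_l^t<\infty$, Young's inequality in $\ell_{\tau/t}$ gives (2.3). $\square$

**Lemma 2.4.** *If $\Psi$ is nondegenerate, then each Meyer wavelet $\eta$ lies in the $Y$-closure of $\operatorname{span}\bigcup_KX_K$.*

*Proof.* Let $\xi\neq0$. For some $\psi\in\Psi$, the entire function $z\mapsto\hat\psi(z\xi)$ is not identically zero, so it cannot vanish at all the points $2^{-j}$. By compactness, there are finitely many functions $g_\nu$ of the form $\psi(2^j\cdot)$ whose Fourier transforms have no common zero on $\operatorname{supp}\hat\eta$. Define Schwartz functions $\theta_\nu$ by $\hat\theta_\nu=\hat\eta\,\overline{\hat g_\nu}/\sum_\mu|\hat g_\mu|^2$. Then
$$\eta=\sum_\nu\int\theta_\nu(y)\,g_\nu(\cdot-y)\,dy. \tag{2.5}$$

The map $y\mapsto g_\nu(\cdot-y)$ is continuous into $Y$. Indeed, as $y'\to y$, the function $v=g_\nu(\cdot-y')-g_\nu(\cdot-y)$ tends to zero uniformly, is supported in a fixed ball, and satisfies
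$$\|\Delta_h^rv\|_\infty\le C\min(|h|^s,\|v\|_\infty)\le C|h|^\lambda\|v\|_\infty^{1-\lambda/s}.$$
Also, $\|g_\nu(\cdot-y)\|_Y\le C(1+|y|)^N$. So the integrals in (2.5) converge in $Y$, and $\eta$ lies in the closed span of the translates $g_\nu(\cdot-y)$. By continuity it suffices to take $y$ with dyadic rational coordinates, and these translates belong to $\bigcup_KX_K$. $\square$

The Jackson inequality now follows from a Neumann series.

**Proposition 2.5.** *Let $\Psi$ be nondegenerate, $K\ge K_0$, $1<p<\infty$ and $0<\gamma<s$. Then, for $f\in B$ and $m\ge1$,*
$$\|f\|_p\le C|f|_B,\qquad\sigma_m(f,X_K)_p\le Cm^{-\gamma/d}|f|_B .$$

*Proof.* For a family $g=(g^e)_e$ in $Y$ and a sequence $c=(c^e_{j,k})$, write $T_gc=\sum_eT_{g^e}c^e$. By orthonormality, $UT_\eta=I$ on $\ell_\tau$.

By Lemma 2.4, (2.3) and Theorem 2.1, we can choose $u^e\in\operatorname{span}\bigcup_{K'}X_{K'}$ so close to $\eta^e$ in $Y$ that $I-UT_u=UT_{\eta-u}$ has norm at most $1/2$ on $\ell_\tau$. Then $UT_u$ has a bounded inverse, given by the Neumann series. Put $c:=(UT_u)^{-1}Uf$. Since $U$ is injective,
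$$f=T_uc,\qquad\|c\|_\tau\le C|f|_B .$$
In particular, (2.2) gives $\|f\|_p\le C|f|_B$.

Let $c'$ retain $m$ entries of $c$ of largest modulus. Then $\|c-c'\|_\infty\le m^{-1/\tau}\|c\|_\tau$, so (2.2) gives
$$\|f-T_uc'\|_p\le Cm^{-(1/\tau-1/p)}\|c\|_\tau\le Cm^{-\gamma/d}|f|_B .$$

It remains to count terms. Each $u^e$ is a combination of finitely many functions $\psi(2^l\cdot-y)$ with $y$ dyadic rational. Hence $u^e(2^j\cdot-k)$ is a combination of the functions $\psi(2^{l+j}\cdot-2^lk-y)$. These lie in a single $X_{K'}$, independent of $e,j,k$. By Lemma 2.2,
$$T_uc'\in\Sigma_{Lm}(X_{K_0})\subset\Sigma_{Lm}(X_K)$$
with $L$ independent of $f$ and $m$. Thus $\sigma_{Lm}(f,X_K)_p\le Cm^{-\gamma/d}|f|_B$. The result follows because $\sigma_m(f,X_K)_p$ is nonincreasing in $m$ and at most $\|f\|_p$. $\square$

## 3. Approximation with wave packet and framelet systems

We now prove the Bernstein inequality and combine it with Proposition 2.5. Let $M$ be the uncentered Hardy–Littlewood maximal operator over closed cubes with sides parallel to the axes. A *cube of level $j$* will mean a cube $2^{-j}(k+[-r,r+1]^d)$ with $k\in\mathbb Z^d$. If $|h|\le2^{-j}$, then the points $x,x+h,\dots,x+rh$ lie in a common cube of level $j$.

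The following lemma takes the place of linear independence.

**Lemma 3.1.** *There are $\delta\in(0,1)$ and $C$ with the following property. Let $Q$ be a cube of level $j$ and let $v\in V_j$. Suppose that a locally integrable function $S$ equals $v$ on $Q\setminus E$, where $E\subset Q$ and $|E|\le\delta|Q|$. Then, whenever $x,x+rh,y\in Q$,*
$$|v(x)|\le C\,MS(y),\qquad|\Delta_h^rv(x)|\le C(2^j|h|)^sMS(y).$$

*Proof.* By dilation and translation, assume $j=0$ and $Q=[-r,r+1]^d$. The space $V_0|_Q$ is finite dimensional and has a basis consisting of restrictions of shifts of $\phi$. Equivalence of norms and (2.1) give
$$|v(x)|\le C_1\|v\|_{L_1(Q)},\qquad|\Delta_h^rv(x)|\le C_1|h|^s\|v\|_{L_1(Q)} .$$
The first of these bounds implies
$$\|v\|_{L_1(Q)}\le\|S\|_{L_1(Q)}+C_1\delta|Q|\,\|v\|_{L_1(Q)}.$$
If $C_1\delta|Q|\le1/2$, then $\|v\|_{L_1(Q)}\le2\|S\|_{L_1(Q)}\le2|Q|\,MS(y)$. $\square$

**Proposition 3.2.** *For every finite $\Psi\subset V_0$, $K\ge0$, $1<p<\infty$ and $0<\gamma<s$,*
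$$|S|_B\le Cm^{\gamma/d}\|S\|_p,\qquad S\in\Sigma_m(X_K).$$

*Proof.* The function $\psi(2^j\cdot-k/2^K)$ belongs to $V_{j+K}$. So, assuming $S\ne0$, we can write $S=\sum_{\nu=1}^mg_\nu$, where $g_\nu\in V_{j_\nu}$ and the open set $O_\nu:=\{g_\nu\ne0\}$ has measure at most $C2^{-j_\nu d}$. Put
$$S_j:=\sum_{j_\nu\le j}g_\nu\in V_j,\qquad\Omega_j:=\bigcup_{j_\nu>j}O_\nu,\qquad w:=\max_\nu2^{j_\nu d/2}\chi_{O_\nu}.$$
Then $S=S_j$ outside $\Omega_j$, and $\|w\|_2^2\le Cm$.

*A local scale.* Since $0<Mw<\infty$ everywhere, there is a least integer $J(y)$ with $Mw(y)\le\delta2^{J(y)d/2}$. By the maximal theorem,
$$\int2^{Jd}\le C\|Mw\|_2^2\le Cm. \tag{3.1}$$
We have $w\ge2^{jd/2}$ on $\Omega_j$. Therefore
$$j\ge J(y)\quad\Longrightarrow\quad|\Omega_j\cap Q|\le\delta|Q|\ \text{ for every cube }Q\ni y,\quad\text{and}\quad y\notin\Omega_j. \tag{3.2}$$
The last assertion follows from the preceding one, because $\Omega_j$ is open and $\delta<1$.

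*A pointwise estimate.* Put $F_n:=\min(1,2^{(J-n)s})\,MS$. We claim that
$$|\Delta_h^rS(x)|\le C\sum_{\mu=0}^rF_n(x+\mu h),\qquad|h|\le2^{-n}. \tag{3.3}$$
Write $x_\mu=x+\mu h$. Let $y$ be one of these points at which $J$ is largest, and set $j=J(y)$.

Suppose first that $j\le n$. By (3.2), $S=S_j$ at every $x_\mu$, and Lemma 3.1 applies to $S_j$ on a cube of level $j$ containing all these points. Hence
$$|\Delta_h^rS(x)|=|\Delta_h^rS_j(x)|\le C2^{(j-n)s}MS(y)=CF_n(y).$$

Suppose next that $j>n$, so that $F_n(y)=MS(y)$. We bound each $|S(x_\mu)|$ separately. If $J(x_\mu)>n$, then $|S(x_\mu)|\le MS(x_\mu)=F_n(x_\mu)$, since $S$ is continuous. If $J(x_\mu)\le n$, we use (3.2) at $x_\mu$ and apply Lemma 3.1 to $S_n$ on a cube of level $n$ containing all the points. This gives
$$|S(x_\mu)|=|S_n(x_\mu)|\le C\,MS(y)=CF_n(y).$$
Thus (3.3) holds in both cases.

*Summation.* By (3.3), $\omega_r(S,2^{-n})_\tau\le C\|F_n\|_\tau$. Since $0<\gamma<s$, summing two geometric series gives
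$$\sum_n2^{n\gamma\tau}F_n^\tau\le C\big(2^{\gamma J}MS\big)^\tau.$$
Hölder's inequality, (3.1) and the maximal theorem now yield
$$|S|_B\le C\|2^{\gamma J}MS\|_\tau\le C\Big(\int2^{Jd}\Big)^{\gamma/d}\|MS\|_p\le Cm^{\gamma/d}\|S\|_p.\qquad\square$$

We use the theorem of DeVore and Popov [5] in the following form. Suppose that a quasi-normed space $Z$ is continuously and densely embedded in $L_p$ and that, for some $a>0$, a dictionary satisfies
$$\sigma_m(f)_p\le Cm^{-a}|f|_Z\quad(f\in Z),\qquad|S|_Z\le Cm^a\|S\|_p\quad(S\in\Sigma_m).$$
Then $\mathcal A_q^{\theta a}=(L_p,Z)_{\theta,q}$, with equivalent quasi-norms, for $0<\theta<1$ and $0<q\le\infty$.

**Theorem 3.3.** *Let $\phi\in W^s(L_\infty(\mathbb R^d))$, $s>0$, be compactly supported and refinable with a finite mask, and let $\Psi\subset V_0$ be finite. Let the parameters range over $1<p<\infty$, $0<\alpha<\gamma<s$ and $0<q\le\infty$, with $1/\tau=\gamma/d+1/p$.*

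*(i) If $\Psi$ is nondegenerate, there is $K_0$, depending only on $\Psi$, such that for all $K\ge K_0$ and all these parameters,*
$$\mathcal A_q^{\alpha/d}\big(L_p(\mathbb R^d),X_K(\Psi)\big)=\big(L_p(\mathbb R^d),B^\gamma_\tau(L_\tau(\mathbb R^d))\big)_{\alpha/\gamma,q},$$
*with equivalent quasi-norms.*

*(ii) If $\Psi$ is degenerate, this identity fails for every $K$ whenever $\alpha>d(1-1/p)$. In particular, for any given $\alpha,\gamma,q$ it fails for all $p$ close to $1$.*

*Proof.* By Lemma 2.3 with a single nonzero coefficient, $B$ contains the Schwartz functions and is therefore dense in $L_p$. Part (i) now follows from Propositions 2.5 and 3.2 and the DeVore–Popov theorem.

For (ii), suppose that every $\hat\psi$ vanishes on $\mathbb R\xi$, where $\xi\ne0$. Then $\hat S(\xi)=0$ for all $S\in\operatorname{span}X_K$. The Gaussian $f(x)=e^{-|x|^2}$ belongs to $B$, and hence to the interpolation space. Suppose that it also belongs to $\mathcal A_q^{\alpha/d}(L_p,X_K)$. Then there are $P_n\in\Sigma_{2^n}(X_K)$ with $\|f-P_n\|_p\le C2^{-n\alpha/d}$.

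Put $h=\pi\xi/|\xi|^2$ and $\beta=d(1-1/p)<\alpha$. Proposition 3.2 with smoothness $\beta$, for which the exponent $\tau$ equals $1$, gives
$$\|\Delta_h^r(P_{n+1}-P_n)\|_1\le C|P_{n+1}-P_n|_{B_1^\beta(L_1)}\le C2^{-n(\alpha-\beta)/d}.$$
So $\Delta_h^rP_n$ converges in $L_1$, necessarily to $\Delta_h^rf$. Evaluating Fourier transforms at $\xi$ gives $(-2)^r\hat f(\xi)=0$, which is impossible for a Gaussian. $\square$

**Remark 3.4.** Let $d=2$ and $\phi(x)=H(x_1)H(x_2)$, where $H(x_1)=\max(0,1-|x_1|)$. Then $\phi\in W^1(L_\infty)$ is refinable and has locally linearly independent shifts. The wave packet $\psi=\phi-\phi(\cdot-(1,0))$ satisfies all the hypotheses of [1, Theorem 3.2], but $\hat\psi$ vanishes on the line $\xi_1=0$. By Theorem 3.3(ii), identity (1.1) fails for every $K$ when $p=4/3$ and $1/2<\alpha<\gamma<1$.

The gap is in the proof of [1, Proposition 2.4]. It uses the assertion that a nonzero trigonometric polynomial has no zeros in some punctured neighborhood of the origin. This holds in general only for $d=1$.

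We finish with the two principal applications, in which nondegeneracy is automatic. The first recovers the characterization in [1, Corollary 3.5] without linear independence.

**Corollary 3.5.** *Let $\phi$ and the parameters be as in Theorem 3.3.*

*(a) If $\hat\phi(0)\ne0$, then (1.1) holds for $X_K(\{\phi\})$ for every $K\ge0$.*

*(b) If $\Psi\subset V_1$ is finite and the functions $2^{jd/2}\psi(2^j\cdot-k)$, $\psi\in\Psi$, $j\in\mathbb Z$, $k\in\mathbb Z^d$, form a tight frame for $L_2(\mathbb R^d)$, then (1.1) holds for $X_K(\Psi)$ for all large $K$.*

*Proof.* In (a), the set $\{\phi\}$ is nondegenerate. Since $\phi$ generates the module $V_0$, we may take $K_0=0$ in Lemma 2.2.

In (b), the tight frame property implies that
$$\sum_{\psi\in\Psi}\sum_{j\in\mathbb Z}|\hat\psi(2^j\xi)|^2$$
equals a positive constant a.e. [17]. This forces $\hat\psi(0)=0$, so $|\hat\psi(\xi)|\le C|\xi|$. Taking $h=\pi\xi/|\xi|^2$, we also have
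$$2^r|\hat\psi(\xi)|\le\|\Delta_h^r\psi\|_1\le C|\xi|^{-s}.$$
The series therefore converges locally uniformly on $\mathbb R^d\setminus\{0\}$, and so it equals that constant at every $\xi\ne0$. Hence $\tilde\Psi:=\{\psi(\cdot/2):\psi\in\Psi\}\subset V_0$ is nondegenerate. Since $X_K(\Psi)=X_{K-1}(\tilde\Psi)$, Theorem 3.3(i) applies. $\square$
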